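# A short proof of the facet theorem for box-constrained quadratic programs with fixed charge variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Vandenbussche classified the facets of a one-row relaxation of the optimality conditions of a quadratic program with fixed charge variables. They assume that the three multiplier bounds are positive and, without loss of generality, that the off-diagonal entries of the row are nonzero. We give a short, self-contained proof of their classification under the same assumptions. One convex function of one variable determines the form of every nontrivial facet. We also restore a condition missing from the statement of one of their theorems, and show that all the inequalities can be separated by sorting.

**Keywords** Quadratic programming · Complementarity · Facets · Separation

## 1 Introduction

This paper concerns a polytope that arises from the problem

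$$\max\left\{\tfrac12x^TQx+c^Tx-f^T\delta \;:\; 0\le x\le\delta,\ \delta\in\{0,1\}^n\right\},\tag{FCQP}$$

where $Q$ is symmetric and may be indefinite. Giannessi and Tomasin [2] used optimality conditions to turn a quadratic program into a linear program with complementarity constraints. For box constraints, Vandenbussche and Nemhauser [7,8] described the convex hull associated with one row of that system and used it in branch-and-cut. Lin and Vandenbussche [3] extended the approach to FCQP. Their main polyhedral result consists of Theorems 2–5 of [3] and the assertion that these theorems give every nontrivial facet of the one-row relaxation.

The proof in [3] is the only earlier one we know. It narrows down the possible facets by perturbing their coefficients in many cases. It also relies on facet and nonfacet results of [7], and leaves some details to a technical report. Our proof uses neither coefficient perturbation nor lifting, and it assumes only elementary facts about polytopes and convex functions. Under the assumptions of [3] (Assumption 1 below), we obtain:

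- A proof that the list of facets is complete. The form of a facet is read off from a convex function of one variable, directly or through the mean value theorem.
- A necessary and sufficient condition for each listed inequality to define a facet. This includes a correction to the printed statement of [3, Theorem 4].
- An $O(n\log n)$ separation algorithm, which covers the class whose separation was left open in [3].

Several ingredients come from earlier work. Showing that all maximizers of a linear function satisfy one listed inequality at equality is a standard method, used by Lovász [4] for matchings. Our multipliers are those of [3, Proposition 6 and Lemma 7], which go back to [7]. The local optimality argument in Lemma 3 and the fractional test point in Sect. 6 are adapted from [3, Proposition 9]. A relative of our convex function appears in one subcase of [3, Lemma 18]; here it organizes the whole classification.

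Related inequalities occur in work on the function $\max(0,g)$, with $g$ affine, over a box. Families (II) and (III) below describe concave envelopes of this kind [5,6], and the fractions in (I) have the form of the inequalities of Anderson et al. [1]. We do not use those results.

Section 2 recalls the reformulation, and Sect. 3 states the theorem. Section 4 contains three lemmas. Sections 5 and 6 prove completeness, Sect. 7 proves the facet conditions, and Sect. 8 treats separation.

## 2 Reformulation

Let $e$ denote a vector of ones. By [3, Theorem 1], FCQP is equivalent to

$$\begin{aligned}\max\quad&\tfrac12c^Tx+\tfrac12e^Ty^1-f^T\delta\\ \text{subject to}\quad&y^0+y^1-z-Qx=c,\qquad 0\le x\le\delta,\qquad\delta\in\{0,1\}^n,\\ &x^Tz=x^Ty^0=(e-x)^Ty^1=0,\qquad y^0,y^1,z\ge0.\end{aligned}$$

One may also impose $y^0_iz_i=0$, by subtracting $\min(y_i^0,z_i)$ from both variables. This system explains the origin of the set studied below. The equivalence plays no part in our proofs.

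## 3 One-row relaxation

Fix a row $i$, and let $J=\{1,\dots,n\}\setminus\{i\}$. We drop the subscript from $y^0_i,y^1_i,z_i$, and write $t=x_i$ and $q=q_{ii}$. For $j\in J$, put $a_j=|q_{ij}|$, and let $u_j=x_j$ if $q_{ij}\ge0$ and $u_j=1-x_j$ otherwise. For $S\subseteq J$ and $w\in\mathbb R^J$, write $w(S)=\sum_{j\in S}w_j$, and let $\chi_S$ be the incidence vector of $S$. Define

$$\bar z=-c_i-\sum_{j\in J:\,q_{ij}<0}q_{ij},\qquad \bar y^0=a(J)-\bar z,\qquad \bar y^1=\bar y^0+q,$$

$$g(u)=c_i+\sum_{j\in J}q_{ij}x_j=a^Tu-\bar z=\bar y^0-a^T(e-u).$$

The *one-row relaxation* $R$ consists of the points $(y^0,y^1,z,u,t)\in\mathbb R^{n+3}$ that satisfy

$$y^0+y^1-z=g(u)+qt,\tag{1}$$

the bounds $y^0,y^1,z\ge0$, $0\le u\le e$, $0\le t\le1$, and the constraints

$$y^1(1-t)=zt=y^0t=y^0z=0.$$

Let $P=\operatorname{conv}(R)$. In the variables $x$, this is the polytope $PR_i$ of [3]. A facet is *nontrivial* if no bound defines it. Throughout, we keep the standing assumption of [3].

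**Assumption 1** *We have $\bar z,\bar y^0,\bar y^1>0$, and $a_j>0$ for all $j\in J$.*

Call $\gamma\in\mathbb R^J$ *basic* if $0\le\gamma\le a$ and at most one index $k$ has $0<\gamma_k<a_k$. Such an index is *fractional*. For basic $\gamma$, put

$$A=\{j:\gamma_j>0\},\qquad L=\{j:\gamma_j=a_j\}.$$

There are four families of inequalities. For disjoint $S,B\subseteq J$ with $a(S)<\bar z$ and $a(B)<\bar y^0$, the first is

$$\frac{z-\sum_{j\in S}a_j(1-u_j)}{\bar z-a(S)}+\frac{y^0-\sum_{j\in B}a_ju_j}{\bar y^0-a(B)}+t\le1.\tag{I}$$

For basic $\gamma$, the others are

$$z\le\gamma^T(e-u),\qquad\text{where }\gamma(J)=\bar z,\tag{II}$$

$$y^0\le\gamma^Tu,\qquad\text{where }\gamma(J)=\bar y^0,\tag{III}$$

$$y^1\le\gamma^Tu+\kappa t,\qquad\text{where }\gamma(J)+\kappa=\bar y^1,\ \kappa\ge0.\tag{IV}$$

In (IV) we require $\kappa=0$ if $\gamma$ has a fractional index.

**Theorem 1** *Under Assumption 1, inequalities (I)–(IV) are valid for $P$, and the following hold.*

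*(a) Every nontrivial facet of $P$ is defined by one of them.*

*(b) Each of them defines a facet if and only if it satisfies the condition below. The facet is then nontrivial.*

| Family | (I) | (II) | (III) | (IV) |
|---|---|---|---|---|
| Condition | $a(B)<\bar y^1$ | $A\ne J$ | $a(A)<\bar y^1$ | $a(A)<\bar y^0$ |

To compare this with [3], let $\alpha_j$ be the coefficient of $x_j$ there, and put $\gamma_j=|\alpha_j|$ for $j\in J$. The term $\alpha_j^+-\alpha_jx_j$ equals $\gamma_j(1-u_j)$ if $\alpha_j$ has the sign of $q_{ij}$, and $\gamma_ju_j$ otherwise. The results of [3] translate as follows.

- Theorem 2 is (I) with $B\neq\emptyset$. Here $V=\bar y^0-a(B)$, $\alpha_i=\bar z-a(S)$ and $\alpha^0=\alpha_i/V$.
- Theorem 3 is (I) with $B=\emptyset$ when $\alpha_i>0$, and (II) when $\alpha_i=0$.
- Theorem 4 is (IV), with $\kappa=-\alpha_i$.
- Theorem 5 is (III).

The facet conditions agree, with one exception. Theorem 4 of [3] asks for $a(A)<\bar y^0$ only when $\gamma$ has a fractional index. (It then also asks for $q<0$, which follows from $\bar y^1<a(A)<\bar y^0$.) Without a fractional index, our condition reads $\alpha_i+q_{ii}<0$. The proof in [3] uses this inequality, but the statement omits it. The example of [3] shows that it is needed.

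**Example 1** Let $n=3$, $i=1$, $c_1=0$ and $(q_{11},q_{12},q_{13})=(3,-4,5)$. Theorem 1 gives exactly the seven nontrivial facets listed in [3]. The printed Theorem 4 of [3] would add $y^1\le3x_1+5x_3$. By (1), this inequality is the sum of $z\le4x_2$ and $-y^0\le0$, and it does not define a facet.

## 4 Basic results

At a point of $R$, at most one of the multipliers $z,y^0,y^1$ is positive. Thus $R$ is the union of the following four polytopes, in which $0\le u\le e$ and unmentioned multipliers are zero:

$$\begin{aligned}R^z&:\ t=0,\ z=-g(u)\ge0,&\qquad R^1&:\ t=1,\ y^1=g(u)+q\ge0,\\ R^0&:\ t=0,\ y^0=g(u)\ge0,&R^*&:\ 0\le t\le1,\ g(u)+qt=0.\end{aligned}$$

We denote the points of $R^z,R^0,R^1$ by $p^z(u),p^0(u),p^1(u)$. The points $p^z(0)$, $p^0(e)$ and $p^1(e)$ show that every bound defines a proper face. Let $\hat p\in R$ be the point with $u=(\bar z/a(J))e$ and $t=z=y^0=y^1=0$.

A *tight point* of an inequality is a point of $R$ that satisfies it at equality. The face defined by a valid inequality is the convex hull of its tight points.

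**Lemma 2** *Inequalities (I)–(IV) are valid and define proper faces. All except $y^1\le\bar y^1t$ are strict at $\hat p$. Their tight points are exactly the following.*

- *(I): points of $R^z$ with $u=0$ off $S$; points of $R^0$ with $u=1$ off $B$; points of $R^1$ with $u=1$ on $S$ and $u=0$ on $B$.*
- *(II): points of $R^z$ with $u=0$ off $L$; points of $R$ with $z=0$ and $u=1$ on $A$.*
- *(III): points of $R^0$ with $u=1$ off $L$; points of $R$ with $y^0=0$ and $u=0$ on $A$.*
- *(IV): points of $R^1$ with $u=1$ off $L$; points of $R$ with $y^1=\kappa t=0$ and $u=0$ on $A$.*

*Proof* For $0\le\gamma\le a$, we have

$$\begin{aligned}z-\gamma^T(e-u)&=\bar z-\gamma(J)-(a-\gamma)^Tu&&\text{on }R^z,\\ y^\ell-\gamma^Tu&=\bar y^\ell-\gamma(J)-(a-\gamma)^T(e-u)&&\text{on }R^\ell,\quad\ell=0,1.\end{aligned}$$

This settles (II) on $R^z$, (III) on $R^0$ and (IV) on $R^1$. Elsewhere, the left side of each inequality is zero and the right side is a sum of nonnegative terms.

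By the same identities, the first fraction in (I) is at most 1 on $R^z$, with equality exactly when $u=0$ off $S$. The second is at most 1 on $R^0$, with equality exactly when $u=1$ off $B$. Each fraction is nonpositive when its multiplier vanishes, and at most one of $z,y^0,t$ is positive. Hence (I) is valid, with equality exactly when one of its three terms is 1 and the others are 0. This gives the stated tight points.

Strictness at $\hat p$ follows from $0<\bar z/a(J)<1$. Finally, $y^1\le\bar y^1t$ is strict at $p^1((1-\epsilon)e)$ for small $\epsilon>0$. □

From here to the end of Sect. 6, fix a nontrivial facet $F$. After eliminating $y^1$ by (1), write its inequality as

$$\lambda^0y^0-\lambda^zz+\tau t-\sum_{j\in J}r_ja_ju_j\le\beta.\tag{2}$$

To prove Theorem 1(a), it suffices to find one of (I)–(IV) that holds at equality at every tight point of (2). Indeed, a proper face that contains a facet equals that facet.

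For $\lambda\in\mathbb R$, define

$$\varphi_\lambda(u)=\lambda g(u)-\sum_jr_ja_ju_j,\qquad h(\lambda)=\max_{0\le u\le e}\varphi_\lambda(u)=-\lambda\bar z+\sum_ja_j\max(0,\lambda-r_j).$$

The function $h$ is convex. The maximizers of $\varphi_\lambda$ form the set

$$U(\lambda)=\{u\in[0,1]^J:\ u_j=1\text{ if }r_j<\lambda,\ \ u_j=0\text{ if }r_j>\lambda\}.$$

Since $h(\mu)\ge\varphi_\mu(u)$, we have

$$h(\mu)\ge h(\lambda)+(\mu-\lambda)g(u)\qquad\text{for all }u\in U(\lambda),\ \mu\in\mathbb R.\tag{3}$$

**Lemma 3** *The facet inequality (2) has the following properties.*

*(a) $h(\lambda^z)=h(\lambda^0)=h(0)+\tau=\beta$. Tight points in $R^z$, $R^0$, $R^1$ have $u$ in $U(\lambda^z)$, $U(\lambda^0)$, $U(0)$, respectively.*

*(b) If $h(\mu)\le\beta$, then $\lambda^z\le\mu\le\lambda^0$. In particular, $\lambda^z\le\lambda^0$.*

*(c) If $\tau\ge0$, then $\lambda^z\le0\le\lambda^0$, and tight points in $R^*$ have $u\in U(0)$ and $\tau(1-t)=0$.*

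*Proof* The left side of (2) equals $\varphi_{\lambda^z}(u)$ on $R^z$, equals $\varphi_{\lambda^0}(u)$ on $R^0$, and equals $\varphi_0(u)+\tau t$ on $R^1\cup R^*$.

Since $F$ is nontrivial, each of $z,y^0,y^1$ is positive at some tight point. At such a point, we can move $u$ slightly in any direction within the cube and stay in the same piece of $R$. So $u$ is a local, and hence global, maximizer of the corresponding affine function on the cube. This proves (a).

A tight point with $z>0$ has $g(u)<0$, so (3) gives $h(\mu)>\beta$ for $\mu<\lambda^z$. A tight point with $y^0>0$ likewise gives $h(\mu)>\beta$ for $\mu>\lambda^0$. This proves (b).

If $\tau\ge0$, then (b) applies to $\mu=0$. A tight point in $R^*$ satisfies $\varphi_0(u)+\tau t=h(0)+\tau$, which gives the rest of (c). □

The next lemma is the mean value theorem for $h$.

**Lemma 4** *Let $\lambda<\mu$ and $s=(h(\mu)-h(\lambda))/(\mu-\lambda)$. There is a basic $\gamma$ with $\gamma(J)=\bar y^0-s$ such that, for every $\nu$ and every $u\in U(\nu)$,*

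$$u=0\text{ on }A\ \text{ if }\nu\le\lambda,\qquad\quad u=1\text{ off }L\ \text{ if }\nu\ge\mu.$$

*Proof* The convex function $h(\theta)-s\theta$ takes equal values at $\lambda$ and $\mu$, so it has a minimizer $\theta\in(\lambda,\mu)$. Thus $s$ lies between the one-sided derivatives of $h$ at $\theta$, which means

$$a(\{j:r_j>\theta\})\le\bar y^0-s\le a(\{j:r_j\ge\theta\}).$$

Start with $\gamma_j=a_j$ if $r_j>\theta$, and $\gamma_j=0$ otherwise. Raise the coordinates with $r_j=\theta$ toward $a_j$, one at a time, until $\gamma(J)=\bar y^0-s$. The resulting vector is basic. We have $r_j\ge\theta>\lambda$ on $A$, and $r_j\le\theta<\mu$ off $L$. The claim follows from the description of $U(\nu)$. □

## 5 Inequalities with $\tau\ge0$

### 5.1 $\tau>0$

Here $h(0)<\beta$, so $\lambda^z<0<\lambda^0$. The sets

$$S=\{j:r_j\le\lambda^z\},\qquad B=\{j:r_j\ge\lambda^0\}$$

are therefore disjoint. Apply (3) with $\mu=0$ to $\chi_S\in U(\lambda^z)$ and to $\chi_{J\setminus B}\in U(\lambda^0)$. This gives $g(\chi_S)<0<g(\chi_{J\setminus B})$, that is, $a(S)<\bar z$ and $a(B)<\bar y^0$.

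By Lemma 3, tight points in $R^z$ have $u=0$ off $S$, and those in $R^0$ have $u=1$ off $B$. All others have $t=1$ and $u\in U(0)$, so $u=1$ on $S$ and $u=0$ on $B$. By Lemma 2, inequality (I) defines $F$.

### 5.2 $\tau=0$

Here $h(\lambda^z)=h(0)=h(\lambda^0)$ and $\lambda^z\le0\le\lambda^0$.

If $\lambda^0>0$, apply Lemma 4 to $0<\lambda^0$. It gives a basic $\gamma$ with $\gamma(J)=\bar y^0$. By Lemma 3, tight points in $R^0$ have $u=1$ off $L$, and all others have $u=0$ on $A$. Hence (III) defines $F$.

If $\lambda^z<0$, apply Lemma 4 to $\lambda^z<0$. Tight points in $R^z$ have $u=0$ on $A$, and all others have $u=1$ off $L$. The vector $a-\gamma$ is basic and has sum $\bar z$. Its sets $A$ and $L$ are the complements of the sets $L$ and $A$ of $\gamma$, respectively. Hence (II), with $a-\gamma$ in place of $\gamma$, defines $F$.

If $\lambda^z=\lambda^0=0$, then some $r_j$ is nonzero, and every tight point has $u\in U(0)$. So $u_j$ is fixed at a bound on $F$, contrary to nontriviality.

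## 6 Inequalities with $\tau<0$

Now $h(0)>\beta$. For $u\in U(0)$ and $0\le t<1$, we have $\varphi_0(u)+\tau t>\beta$, so $(u,t)$ does not give a point of $R^*$. Thus $g(u)+qt$ has no zero on the convex set $U(0)\times[0,1)$. It is positive somewhere on this set: take a tight point with $y^1>0$ and decrease $t$ slightly. It is therefore positive on the whole set, and

$$g(u)>0\quad\text{and}\quad g(u)+q\ge0\qquad\text{for all }u\in U(0).\tag{4}$$

By (3) and (4), $h(\mu)\ge h(0)>\beta$ for all $\mu\ge0$. Hence $\lambda^z\le\lambda^0<0$.

### 6.1 No tight point has $0<t<1$

Let $\gamma_j=a_j$ if $r_j\ge0$, and $\gamma_j=0$ otherwise. Then $A=L$ and $\chi_{J\setminus A}\in U(0)$. By (4),

$$\kappa:=\bar y^1-\gamma(J)=g(\chi_{J\setminus A})+q\ge0.$$

Tight points with $t=1$ have $u\in U(0)$, so $u=1$ off $L$. Tight points with $t=0$ have $u\in U(\lambda^z)\cup U(\lambda^0)$, so $u=0$ on $A$. Hence (IV) defines $F$.

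### 6.2 Some tight point has $0<t<1$

Such a point lies in $R^*$; let $(\tilde u,\tilde t)$ be its coordinates. We have $q\ne0$, since otherwise decreasing $\tilde t$ would give a point of $R^*$ that violates (2).

Put $\lambda^*=-\tau/q$. On $R^*$ we have $t=-g(u)/q$, so the left side of (2) equals $\varphi_{\lambda^*}(u)$. Every $u$ in the cube near $\tilde u$ gives a point of $R^*$. As in Lemma 3(a), it follows that $h(\lambda^*)=\beta$ and that all tight points in $R^*$ have $u\in U(\lambda^*)$.

By Lemma 3(b), $\lambda^*\le\lambda^0<0$. Hence $q=-\tau/\lambda^*<0$ and $g(\tilde u)=-q\tilde t>0$. Now (3) gives $\beta\ge\beta+(\lambda^0-\lambda^*)g(\tilde u)$, so $\lambda^*=\lambda^0$.

Apply Lemma 4 to $\lambda^0<0$. The slope is $s=\tau/\lambda^0=-q$, so $\gamma(J)=\bar y^1$. Tight points in $R^1$ have $u=1$ off $L$. All others have $u\in U(\lambda^z)\cup U(\lambda^0)$, so $u=0$ on $A$. Hence (IV), with $\kappa=0$, defines $F$.

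This completes the proof of Theorem 1(a). □

## 7 Inequalities that define facets

We now prove Theorem 1(b). Let $F$ be the proper face defined by one of (I)–(IV). Its tight points are given by Lemma 2.

### 7.1 Necessity

Suppose that the condition in Theorem 1(b) fails. Then the inequality is not $y^1\le\bar y^1t$, so $\hat p\notin F$.

For (I), a tight point in $R^1$ has $y^1\le\bar y^1-a(B)\le0$, so $y^1=0$ on $F$. The same argument, with $A$ in place of $B$, gives $y^1=0$ on $F$ for (III). For (IV), a tight point in $R^0$ has $y^0\le\bar y^0-a(A)\le0$, so $y^0=0$ on $F$.

For (II), we have $A=J$, so a tight point with $t>0$ has $u=e$. Since $g(e)+qt=(1-t)\bar y^0+t\bar y^1>0$, this point is $p^1(e)$. Thus $y^1=\bar y^1t$ on $F$.

In each case, $F$ lies in a proper face that also contains $\hat p$. Hence $F$ is not a facet.

### 7.2 Sufficiency

Suppose that the condition holds. By (1), $\dim P\le n+2$. It therefore suffices to show $\dim F\ge n+1$, which also gives $\dim P=n+2$. The face $F$ contains the following points.

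| Family | $z>0$ | $y^0>0$ | $y^1>0$ |
|---|---|---|---|
| (I) | $p^z(0)$ | $p^0(e)$ | $p^1(\chi_{J\setminus B})$ |
| (II) | $p^z(0)$ | $p^0(e)$ | $p^1(e)$ |
| (III) | $p^z(0)$ | $p^0(e)$ | $p^1(\chi_{J\setminus A})$ |
| (IV) | $p^z(0)$ | $p^0(\chi_{J\setminus A})$ | $p^1(e)$ |

If Lemma 2 does not prescribe $u_j$ at one of these points, we can *move* $j$ there: change $u_j$ slightly, adjust the positive multiplier by (1), and remain in $F$.

For (I), move each $j\in S$ at the first point, each $j\in B$ at the second, and each remaining $j$ at the third. This gives $n-1$ independent directions, none of which changes any of the three terms of (I). At the three points, these terms take the values $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. Hence $\dim F\ge(n-1)+2$.

For (II)–(IV), let $\pi$ be the projection onto $(u,t)$. We first show that $\dim\pi(F)=n$. Each $j\in L$ can be moved at the point whose positive multiplier appears in the inequality. Each $j\notin A$ can be moved at both of the other points. Since $t$ takes the values 0 and 1, this suffices unless there is a fractional index $k$. In that case $(u_k,t)$ takes three affinely independent values on $F$:

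- For (II), the table gives $(0,0),(1,0),(1,1)$.
- For (III), it gives $(0,0),(1,0),(0,1)$.
- For (IV), it gives $(0,0)$ and $(1,1)$. Since $\bar y^1<a(A)<\bar y^0$, we have $0<g(\chi_{J\setminus A})<-q$. Thus $u=\chi_{J\setminus A}$ gives a point of $R^*$ with $u_k=0$ and $0<t<1$. It is tight because $\kappa=0$.

It remains to find a nonzero direction parallel to $F$ in the kernel of $\pi$. If $A\neq J$, take the two moves of some $j\notin A$, scale them to have the same $u_j$-component, and subtract. The result is nonzero because the moves change different multipliers.

If $A=J$, then $a(A)=\bar y^0+\bar z$, so the conditions allow only (III), with $q>\bar z$. The point of $R^*$ with $u=0$ and $t=\bar z/q$ lies in $F$. It has the same projection as an interior point of the segment from $p^z(0)$ to $p^1(0)$. The latter point lies in $F$ and has $z>0$, so their difference is the required direction.

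Thus $F$ is a facet in every case. The points and moves above show that no variable is constant on $F$, so $F$ is nontrivial. □

## 8 Separation

Families (II)–(IV), and (I) with $B=\emptyset$, are separated by sorting in [3]. The choice of a nonempty $B$ is left open there. In the form (I), the choices of $S$ and $B$ become independent.

**Proposition 5** *Under Assumption 1, the separation problem for $P$ can be solved with $O(n\log n)$ arithmetic operations and comparisons.*

*Proof* Since $\dim P=n+2$, Theorem 1 shows that (1), the bounds and (I)–(IV) describe $P$. Check (1) and the bounds first. Minimizing the right side of (II), (III) or (IV) is a continuous knapsack problem, which sorting solves. We may therefore assume that the given point satisfies all these constraints.

The validity proof for (I) did not use disjointness of $S$ and $B$, so we may maximize the two fractions separately. Let $\sigma$ be the maximum of the first over all $S$ with $a(S)<\bar z$. Take an inclusion-minimal maximizer $S$, and put $D=\bar z-a(S)$ and $v=e-u$.

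Deleting $j\in S$ gives the value $(\sigma D+a_jv_j)/(D+a_j)$, so minimality implies $v_j<\sigma$. Suppose that some $j\notin S$ also has $v_j<\sigma$. If $a_j<D$, adding $j$ gives $(\sigma D-a_jv_j)/(D-a_j)>\sigma$, a contradiction. If $a_j\ge D$, apply (II) with $\gamma=a$ on $S$, $\gamma_j=D$ and zeros elsewhere. This gives $\sigma D\le Dv_j$, again a contradiction.

Hence $S=\{j:v_j<\sigma\}$, and it suffices to scan the initial segments of the sorted vector $v$ that have $a(S)<\bar z$. The same argument, with $u$, $\bar y^0$ and (III), finds $B$. □

We have not tested this procedure computationally. Whether the additional cuts improve the branch-and-cut algorithm of [3] remains to be determined.

## References

1. Anderson, R., Huchette, J., Ma, W., Tjandraatmadja, C., Vielma, J.P.: Strong mixed-integer programming formulations for trained neural networks. Math. Program. **183**, 3–39 (2020)
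2. Giannessi, F., Tomasin, E.: Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. In: Fifth Conference on Optimization Techniques, Part I. Lecture Notes in Computer Science, vol. 3, pp. 437–449. Springer, Berlin (1973)
3. Lin, T.-C., Vandenbussche, D.: Box-constrained quadratic programs with fixed charge variables. J. Glob. Optim. **41**, 75–102 (2008)
4. Lovász, L.: Graph theory and integer programming. Ann. Discrete Math. **4**, 141–158 (1979)
5. Tawarmalani, M., Richard, J.-P.P., Xiong, C.: Explicit convex and concave envelopes through polyhedral subdivisions. Math. Program. **138**, 531–577 (2013)
6. Tjandraatmadja, C., Anderson, R., Huchette, J., Ma, W., Patel, K., Vielma, J.P.: The convex relaxation barrier, revisited: tightened single-neuron relaxations for neural network verification. In: Advances in Neural Information Processing Systems 33 (2020). arXiv:2006.14076
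7. Vandenbussche, D., Nemhauser, G.L.: A polyhedral study of nonconvex quadratic programs with box constraints. Math. Program. **102**, 531–557 (2005)
8. Vandenbussche, D., Nemhauser, G.L.: A branch-and-cut algorithm for nonconvex quadratic programs with box constraints. Math. Program. **102**, 559–575 (2005)
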